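\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Spurious Attractors of the Dual Riemannian Newton Method and Decomposability of Log-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{dual Riemannian Newton method} of Zhou, Yano and Sugiyama fits an exponential family by a Newton step and a quadratic retraction, both built from an $\alpha$-connection. Near the optimum it converges quadratically, and cubically when $\alpha=1/3$. We study how far these guarantees extend away from the optimum, for the full-step iteration in natural coordinates on hierarchical log-linear models with strictly positive target distributions. For every $\alpha\in[-1,1)$ we prove a dichotomy. If the model is \emph{decomposable}, every convergent sequence of iterates tends to the maximum likelihood estimate. If it is not, then for open sets of targets and initial points the iterates converge to a point with nonzero gradient, although the objective is strictly convex. On a fully connected Boltzmann machine with $d$ parameters, a single target can produce $2^{(1-o(1))d}$ such \emph{spurious attractors}, and there are targets for which the excess Kullback--Leibler divergence at a spurious attractor grows linearly with the number of units. On saturated models, for $-1/3<\alpha<(2\sqrt3-1)/3$, we prove convergence from every initial point, with constants independent of the number of states and of the target.
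\end{abstract}

\begin{IEEEkeywords}
Boltzmann machines; decomposable models; extraneous fixed points; global convergence; information geometry; second-order methods
\end{IEEEkeywords}

\section{Introduction}

Maximum likelihood estimation in a log-linear model is the minimization of a strictly convex function of the natural parameters. Newton's method for this problem coincides with the unit-step \emph{natural gradient} method~\cite{Amari1998}. It can fail to converge from a poor initial point~\cite{BohningLindsay1988}. Whenever it does converge, however, its limit is the maximum likelihood estimate (MLE), because its step vanishes only where the gradient does.

Information geometry offers a family of alternatives, indexed by the $\alpha$-connections~\cite{AmariNagaoka2000}. Zhou, Yano and Sugiyama~\cite{ZYS} introduced the \emph{dual Riemannian Newton method}, in which a connection enters both the Newton equation and a second-order retraction. For exponential families in natural coordinates, $\alpha=1$ recovers Newton's method. They proved local quadratic convergence for every $\alpha$ and local cubic convergence for $\alpha=1/3$~\cite[Theorem~V.1 and Corollary~V.2]{ZYS}, and confirmed both rates on Boltzmann machines. They also noted that the Newton matrix can be indefinite away from the optimum, so that safeguards may be needed~\cite[Remark~1]{ZYS}. Their analysis leaves open whether the local theorems can be made global, and even whether a limit of the iteration must be the MLE.

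Questions of this kind have been studied for polynomials in one variable. There, higher-order root finders are known to have \emph{extraneous fixed points} and attracting orbits unrelated to the roots~\cite{VrscayGilbert1988,Kneisl2001}. In one dimension, the iteration of~\cite{ZYS} has the form considered by Gander~\cite{Gander1985}, which includes the methods of Chebyshev and Halley. Yoshizawa~\cite{Yoshizawa2026} recently interpreted Halley's correction in information-geometric terms. In root-finding counterexamples one is free to design the function. In a statistical model the potential is fixed, and the data change only a linear term. The existence of spurious limits is therefore a property of the model.

In this paper, we identify this property for all hierarchical log-linear models. It is the failure of \emph{decomposability}, the condition that also governs closed-form likelihood estimation in graphical models~\cite{Lauritzen1996,GMS2006}. All statements below concern the full-step coordinate iteration~\cite[Algorithm~2]{ZYS}, in natural coordinates and with a strictly positive target. Our results are as follows.

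\begin{enumerate}
\item Let $-1\le\alpha<1$. On a decomposable model, the iteration can converge only to the MLE. On every non-decomposable hierarchical model, there are open sets of targets and initial points from which it converges to a different point, and the contraction factor can be made arbitrarily small (Theorem~\ref{thm:main}). The range of $\alpha$ includes the mixture connection, the Levi-Civita connection, and the cubically convergent choice $\alpha=1/3$.

\item Let $-1/3<\alpha<(2\sqrt3-1)/3$. On a saturated model, the iteration converges from every initial point. It reduces an initial error $\Delta_0$ in Hilbert's projective metric to $\tau$ in $O(1+\Delta_0+\log\log(1/\tau))$ steps, with a constant depending only on $\alpha$ (Theorem~\ref{thm:global}). Global convergence fails for $\alpha=1$.

\item Let $-1\le\alpha<1$. On the Boltzmann machine with $n$ units and $d=n(n+1)/2$ parameters, the largest number of attractors for one target lies between $2^{(1-o(1))d}$ and $2^{O(d\log d)}$. For $n\ge8$ divisible by four, some target has a spurious attractor whose excess Kullback--Leibler (KL) divergence is proportional to $n$ (Theorem~\ref{thm:bm}).
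\end{enumerate}

In particular, with $\alpha=1/3$ the method is globally and cubically convergent on Boltzmann machines with at most two units, and it can converge to a wrong answer on every larger machine.

\section{Preliminaries}

This section fixes the class of models and recalls the iteration.

\begin{definition}[Hierarchical log-linear model]
Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$, where each $\mathcal X_i$ is finite with at least two elements. Let $\mathcal C$ be a family of subsets of $\{1,\ldots,n\}$, called \emph{generators}, that covers $\{1,\ldots,n\}$ and in which no member contains another. Let $W$ be the space of functions $\sum_{C\in\mathcal C}w_C(x_C)$ on $\mathcal X$. The model $\mathcal S_{\mathcal C}$ consists of the strictly positive distributions $p$ with $\log p\in W$.
\end{definition}

The model is \emph{saturated} if $\{1,\ldots,n\}$ is a generator. The fully connected \emph{Boltzmann machine}~\cite{Ackley1985} has binary variables, all visible, and all interactions of order at most two.

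\begin{definition}[Decomposability]
The model is \emph{decomposable} if its generators have an ordering $C_1,\ldots,C_r$ such that, for each $j\ge2$, the set $C_j\cap(C_1\cup\cdots\cup C_{j-1})$ lies in some $C_i$ with $i<j$.
\end{definition}

The \emph{interaction graph} joins two variables when some generator contains both.

\begin{lemma}[\cite{BFMY1983}]\label{lem:chordal}
The model is decomposable if and only if its interaction graph has no chordless cycle of length at least four and every clique of that graph lies in a generator.
\end{lemma}

Choose $F=(F_1,\ldots,F_d)^\top$ so that $1,F_1,\ldots,F_d$ is a basis of $W$, and write $p_\theta=\exp(\theta^\top F-\psi(\theta))$ for $\theta\in\R^d$. Throughout, $\nabla$ denotes ordinary differentiation in $\theta$. The tensors $\nabla\psi$, $\mathbf G=\nabla^2\psi$ and $\nabla^3\psi$ are the mean, covariance and third central moment of $F$ under $p_\theta$.

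A \emph{target} is any strictly positive distribution $\hat p$ on $\mathcal X$. Up to a constant, $D_{\mathrm{KL}}(\hat p\|p_\theta)$ equals
\[
f(\theta)=\psi(\theta)-\mathbf c^\top\theta,\qquad \mathbf c=\E_{\hat p}[F].
\]
This function is strictly convex and has a unique minimizer $\theta^\star$, the MLE.

We set $a=(1-\alpha)/2$, so that $-1\le\alpha<1$ means $0<a\le1$. The Christoffel symbols of the $\alpha$-connection and the Newton matrix are
\[
\Gamma_{ij}^k=a\sum_{\ell}(\mathbf G^{-1})_{k\ell}\,\partial_i\partial_j\partial_\ell\psi,
\qquad
\mathbf M_{ij}=\mathbf G_{ij}-\sum_k\Gamma_{ij}^k\,\partial_kf.
\]
We regard $\Gamma$ as a symmetric bilinear map from $\R^d\times\R^d$ to $\R^d$. Algorithm~2 of~\cite{ZYS} iterates the map
\begin{equation}\label{eq:iteration}
\Phi(\theta)=\theta+\beta-\tfrac12\Gamma(\beta,\beta),\qquad \mathbf M\beta=-\nabla f(\theta).
\end{equation}

\begin{definition}[Spurious attractor]
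A point is \emph{regular} if $\mathbf M$ is invertible there. An \emph{orbit} is a sequence of regular points with $\theta_{k+1}=\Phi(\theta_k)$. An \emph{attractor} is a regular fixed point of $\Phi$ at which $D\Phi$ has spectral radius less than one. It is \emph{spurious} if it differs from $\theta^\star$.
\end{definition}

\section{Two Representations of the Iteration}

We rewrite \eqref{eq:iteration} in two ways. The first is used to construct spurious attractors and the second to exclude them.

\subsection{Representation by a residual map}

For a smooth map $R:\R^d\to\R^d$, not necessarily a gradient, define at a point $\xi$
\begin{equation}\label{eq:residual}
v=(DR)^{-1}R,\qquad \Gamma=a(DR)^{-1}D^2R,\qquad
\beta=-\bigl(\mathbf I-\Gamma(v,\cdot)\bigr)^{-1}v,
\end{equation}
and let $\Phi[R](\xi)=\xi+\beta-\frac12\Gamma(\beta,\beta)$. We call $\xi$ regular for $R$ if both inverses exist.

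\begin{proposition}\label{prop:residual}
The following statements hold.
\begin{itemize}
\item[(i)] $\Phi=\Phi[\nabla f]$, with the same regular points.
\item[(ii)] $\Phi[\mathbf AR]=\Phi[R]$ for every constant invertible matrix $\mathbf A$, and $\Phi[R\circ L]=L^{-1}\circ\Phi[R]\circ L$ for every invertible affine map $L$.
\item[(iii)] A zero of $R$ at which $DR$ is invertible is a regular fixed point with $D\Phi[R]=0$.
\item[(iv)] Suppose that $R(\xi_\I,\xi_\II)=(R_\I(\xi_\I),R_\II(\xi_\I,\xi_\II))$, where $R_\I(0)=0$ and $DR_\I(0)$ is invertible. Let $z$ be a regular fixed point of $\Phi[R_\II(0,\cdot)]$, with Jacobian $\mathbf J$. Then $(0,z)$ is a regular fixed point of $\Phi[R]$, and its Jacobian is block triangular with diagonal blocks $0$ and $\mathbf J$.
\end{itemize}
\end{proposition}

\begin{proof}
For $R=\nabla f$, the two definitions of $\Gamma$ agree, and the symmetry of $\nabla^3\psi$ gives
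\begin{equation}\label{eq:M}
w^\top\mathbf Mu=w^\top\mathbf Gu-a\,\nabla^3\psi(u,w,v)=w^\top\mathbf G\bigl(u-\Gamma(v,u)\bigr).
\end{equation}
This proves (i). In (ii), the matrix $\mathbf A$ cancels in $v$ and in $\Gamma$, and the second assertion is the chain rule. Near a zero $\xi^\star$ as in (iii), both $v$ and $-\beta$ equal $\xi-\xi^\star+O(\|\xi-\xi^\star\|^2)$, which proves (iii).

In (iv), $DR$ is block lower triangular. Hence $v_\I$ and $\Gamma(u,w)_\I$ are the quantities \eqref{eq:residual} of $R_\I$, the latter evaluated on $(u_\I,w_\I)$. At $\xi_\I=0$ we have $v_\I=0$. There, $v_\II$ and the restriction of $\Gamma$ to vectors with zero first component are the quantities \eqref{eq:residual} of $R_\II(0,\cdot)$. Thus $\mathbf I-\Gamma(v,\cdot)$ is block triangular at $(0,z)$ with invertible diagonal blocks. Near this point, the first component of $\Phi[R]$ is $\Phi[R_\I](\xi_\I)$, and
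\[
\Phi[R](0,\xi_\II)=\bigl(0,\Phi[R_\II(0,\cdot)](\xi_\II)\bigr).
\]
Applying (iii) to $R_\I$ completes the proof.
\end{proof}

By (ii), the iteration does not depend on the choice of $F$. The first identity in (ii) is the \emph{affine covariance} familiar from Newton's method~\cite{Deuflhard2004}. It allows us to rescale each likelihood equation separately.

\subsection{Representation by functions on the sample space}

Fix $p=p_\theta$, and write $\E$ for expectation under $p$. Identify $u\in\R^d$ with the function $\tilde u=u^\top(F-\E[F])$. These functions form the mean-zero subspace of $W$. Let $\Pi$ be the orthogonal projection onto this subspace in $L^2(p)$.

\begin{proposition}\label{prop:function}
Let $0<a\le1$ and $\rho=1+a\,\Pi(\hat p/p)$. Then $u^\top\mathbf Mw=\E[\rho\tilde u\tilde w]$, and for every generator $C$,
\begin{equation}\label{eq:positive}
\E[\rho\mid x_C]=1-a+a\,\frac{\hat p(x_C)}{p(x_C)}>0 .
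\end{equation}
At a regular point, put $\zeta=1-a\tilde\beta$ and $h=\Phi(\theta)-\theta$. Then
\begin{equation}\label{eq:function}
\E[\zeta]=1,\qquad \Pi(\rho\zeta)=0,\qquad \tilde h=-\frac1{2a}\Pi(\zeta^2).
\end{equation}
\end{proposition}

\begin{proof}
The moment formulas identify $\Gamma(u,w)$ with $a\,\Pi(\tilde u\tilde w)$. Since $u^\top\nabla f=-\E[\tilde u\,\hat p/p]$, we have $\tilde v=-\Pi(\hat p/p)$ and $\rho=1-a\tilde v$. The formula for $\mathbf M$ now follows from \eqref{eq:M}. The function $1+\Pi(\hat p/p)$ is the projection of $\hat p/p$ onto $W$, and $W$ contains every function of $x_C$. This gives \eqref{eq:positive}. Finally, expanding the products identifies $\Pi(\rho\zeta)$ with $-a(v+\beta-\Gamma(v,\beta))=0$, and $\Pi(\zeta^2)$ with $-2a(\beta-\frac12\Gamma(\beta,\beta))$.
\end{proof}

\section{Theoretical Properties}

We now find a spurious attractor in one dimension and give a criterion for transferring it to a log-linear model. Throughout this section, $0<a\le1$.

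\subsection{A one-dimensional attractor}

For $\gamma\in\R$, let $\phi_\gamma=\Phi[R]$ with $R(z)=\sinh z-\gamma$.

\begin{lemma}\label{lem:scalar}
For every $\mu\in(0,1)$ there are $\gamma\in\R$ and a regular fixed point $z^\dagger\ne\arsinh\gamma$ of $\phi_\gamma$ with $\phi_\gamma'(z^\dagger)=\mu$.
\end{lemma}

\begin{proof}
With $v=R/R'$ and $L=RR''/(R')^2$, equation \eqref{eq:residual} gives
\[
\phi_\gamma(z)=z-v\,\frac{1-aL/2}{(1-aL)^2}.
\]
For $S=\sinh z\neq0$, we have $R'R'''/(R'')^2=1+S^{-2}$, and therefore
\begin{equation}\label{eq:Lprime}
vL'=L+L^2\Bigl(\frac{R'R'''}{(R'')^2}-2\Bigr)=L+L^2(S^{-2}-1).
\end{equation}
Choose $S$ with $S^{-2}=1-a+a\mu/2>0$, and set
\[
z^\dagger=\arsinh S,\qquad \gamma=S-\frac{2(1+S^2)}{aS}\ne S.
\]
Then $aL=2$ at $z^\dagger$, so $z^\dagger$ is a regular fixed point. By \eqref{eq:Lprime},
\[
\phi_\gamma'(z^\dagger)=1+\frac a2\,vL'=2+\frac2a(S^{-2}-1)=\mu. \qedhere
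\]
\end{proof}

\begin{example}
Let $\alpha=1/3$ and $f(z)=\cosh z-11z$. Up to a constant, this is a negative log-likelihood in the natural exponential family generated by the difference of two independent Poisson variables of mean $1/2$. Its minimizer satisfies $\sinh z=11$. The point with $\sinh z=-6/5$ is also fixed by the iteration, and the derivative of the iteration there is $1/6$.
\end{example}

\subsection{Degenerations of a log-linear model}

We look for the equation $\sinh z=\gamma$ as a limit of the likelihood equations when the cell probabilities have different orders of magnitude. Such limits are in the spirit of Viro's dequantization~\cite{Viro2001}.

\begin{definition}[Degeneration]
A model has a \emph{degeneration of rank $m$} if, for some choice of $F$, there are points $\theta_\epsilon$ and invertible matrices $\mathbf A_\epsilon$ with the following property. As $\epsilon\downarrow0$, the maps
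\[
N_\epsilon(\xi)=\mathbf A_\epsilon\nabla\psi(\theta_\epsilon+\xi),\qquad \xi=(\xi_\I,\xi_\II)\in\R^{d-m}\times\R^m,
\]
converge in $C^3$ on compact sets to a smooth map $N=(N_\I(\xi_\I),N_\II(\xi_\I,\xi_\II))$, where $DN_\I(0)$ is invertible and $N_\II(0,z)=(\sinh z_1,\ldots,\sinh z_m)$.
\end{definition}

\begin{proposition}\label{prop:transfer}
Consider a degeneration of rank $m\ge1$. For $j=1,\ldots,m$, let $z_j$ be a regular fixed point of $\phi_{\gamma_j}$ with $|\phi_{\gamma_j}'(z_j)|<\lambda<1$. Put
\[
\xi^\star=(0,\arsinh\gamma_1,\ldots,\arsinh\gamma_m),\qquad \bar\xi=(0,z_1,\ldots,z_m).
\]
There is a norm on $\R^d$ such that the following holds for every sufficiently small closed ball $\mathcal U$ centered at $\bar\xi$, and then for every sufficiently small $\epsilon$. For all targets in a neighborhood of $p_{\theta_\epsilon+\xi^\star}$, the map $\Phi$ is defined on $\theta_\epsilon+\mathcal U$, sends this ball into its interior, and satisfies $\|D\Phi\|<\lambda$ on it. If $\bar\xi\ne\xi^\star$, the ball does not contain the MLE.
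\end{proposition}

\begin{proof}
Let $R=N-N(\xi^\star)$. The iteration for $R_\II(0,\cdot)$ acts as $\phi_{\gamma_j}$ on the $j$th coordinate. By Proposition~\ref{prop:residual}(iv), $\bar\xi$ is a regular fixed point of $\Phi[R]$ whose Jacobian has spectral radius less than $\lambda$. Choose a norm in which this Jacobian has operator norm less than $\lambda$.

Every small closed ball $\mathcal U$ centered at $\bar\xi$ then consists of regular points with $\|D\Phi[R]\|<\lambda$, and it is mapped into its interior. If $\bar\xi\ne\xi^\star$, then $R(\bar\xi)\ne0$, so $R$ has no zero in a small $\mathcal U$. Since $\Phi[R]$ involves only two derivatives of $R$, all these properties survive small perturbations of $R$ in $C^3(\mathcal U)$.

For the target $p_{\theta_\epsilon+\xi^\star}$, we have $\mathbf A_\epsilon\nabla f(\theta_\epsilon+\xi)=N_\epsilon(\xi)-N_\epsilon(\xi^\star)$, which tends to $R$ in $C^3(\mathcal U)$. With $\epsilon$ fixed, a small change of the target adds a small constant to this map. The claim follows from Proposition~\ref{prop:residual}(i) and (ii).
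\end{proof}

\section{Convergence Analysis}

In this section, we prove the dichotomy for hierarchical models and then the global convergence theorem for saturated models.

\subsection{Spurious limits and decomposability}

By \eqref{eq:function}, a fixed point gives a solution of $\Pi(\zeta^2)=\Pi(\rho\zeta)=0$. On a decomposable model, these equations are rigid.

\begin{lemma}\label{lem:rigid}
Let the model be decomposable, let $p\in\mathcal S_{\mathcal C}$, and let $\rho,\zeta\in W$. Suppose that, for every generator $C$, the function $\E[\rho\mid x_C]$ is strictly positive and the functions $\E[\zeta^2\mid x_C]$ and $\E[\rho\zeta\mid x_C]$ are constant. Then $\zeta$ is constant.
\end{lemma}

\begin{proof}
We use induction on the number $r$ of generators. If $r=1$, then $\zeta^2$ and $\rho\zeta$ are constant and $\rho>0$. Hence $\zeta$ has constant modulus and constant sign.

For $r\ge2$, take an ordering as in the definition of decomposability. Put $C=C_r$, $A=C_1\cup\cdots\cup C_{r-1}$ and $S=A\cap C$. Let $W'$ be the space associated with $C_1,\ldots,C_{r-1}$. It contains all functions of $x_S$. Since $p$ is a function of $x_A$ times a function of $x_C$, these two vectors are conditionally independent given $x_S$.

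Every $w\in W$ is the sum of a function of $x_C$ and an element of $W'$. Moving the conditional mean of the second term given $x_S$ into the first, we obtain
\[
w=w_C+w_A,\qquad w_C=\E[w\mid x_C],\qquad w_A\in W',\qquad \E[w_A\mid x_S]=0.
\]
Conditional independence now gives
\[
\E[\zeta^2\mid x_C]=\zeta_C^2+\E[\zeta_A^2\mid x_S],\qquad
\E[\rho\zeta\mid x_C]=\rho_C\zeta_C+\E[\rho_A\zeta_A\mid x_S].
\]
By the first identity, $|\zeta_C|$ depends only on $x_S$. By the second identity and $\rho_C>0$, so does the sign of $\zeta_C$. Hence $\zeta_C$ is a function of $x_S$, and $\zeta\in W'$.

Summing $p$ over $x_{C\setminus S}$ turns its factor in $x_C$ into a function of $x_S$. The marginal distribution of $x_A$ therefore has its logarithm in $W'$. Moreover, $\rho'=\E[\rho\mid x_A]=\E[\rho_C\mid x_S]+\rho_A$ lies in $W'$. For $i<r$, the tower property gives $\E[\rho'\mid x_{C_i}]=\E[\rho\mid x_{C_i}]$ and $\E[\rho'\zeta\mid x_{C_i}]=\E[\rho\zeta\mid x_{C_i}]$. The induction hypothesis applies to $(\rho',\zeta)$.
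\end{proof}

\begin{theorem}\label{thm:main}
Let $-1\le\alpha<1$, and consider the iteration \eqref{eq:iteration} on a hierarchical log-linear model.
\begin{itemize}
\item[(a)] If the model is decomposable, then for every target, every orbit that converges in $\R^d$ has limit $\theta^\star$.
\item[(b)] If the model is not decomposable, then for every $\lambda\in(0,1)$ there are an open set $\mathcal T$ of targets that meets $\mathcal S_{\mathcal C}$, a norm on $\R^d$, and a closed ball of positive radius with the following property. For every $\hat p\in\mathcal T$, the map $\Phi$ is a $\lambda$-contraction of this ball into itself, and every orbit starting in the ball converges to a spurious attractor.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1 proves (a). Steps 2--5 prove (b) by constructing a degeneration of rank one.

\noindent\textbf{Step 1: Exclude spurious limits on decomposable models.}

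Let $\theta_k\to\bar\theta$, where $\bar\theta$ need not be regular. Let $\Pi_k,\rho_k,\zeta_k$ be the objects of Proposition~\ref{prop:function} at $\theta_k$. Then $\Pi_k$ and $\rho_k$ converge to their values $\Pi$ and $\rho$ at $\bar\theta$. By \eqref{eq:function}, $\Pi_k(\rho_k\zeta_k)=0$ and $\Pi_k(\zeta_k^2)\to0$.

Since $\zeta_k$ has mean one, $\|\zeta_k\|_\infty\ge1$. A subsequence of $\zeta_k/\|\zeta_k\|_\infty$ therefore converges to some $\zeta\in W$ with
\[
\|\zeta\|_\infty=1,\qquad \Pi(\rho\zeta)=\Pi(\zeta^2)=0.
\]
A function annihilated by $\Pi$ has constant conditional expectation given each $x_C$. By \eqref{eq:positive} and Lemma~\ref{lem:rigid}, $\zeta$ is a nonzero constant. Thus $\Pi\rho=0$, which says that $\nabla f(\bar\theta)=0$.

\noindent\textbf{Step 2: Find a cube with a single linear relation.}

Assume from now on that the model is not decomposable. Name two levels of each variable $0$ and $1$. By Lemma~\ref{lem:chordal}, after renumbering the variables, one of two cases occurs.
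\begin{itemize}
\item The set $\{1,\ldots,k\}$ is a minimal clique contained in no generator. Then $k\ge3$. Let $\mathcal Q$ be the set of states with $x_1,\ldots,x_k\in\{0,1\}$ and $x_i=0$ for $i>k$.
\item The sequence $1,\ldots,\ell$ is a chordless cycle with $\ell\ge4$. Put $k=3$. Let $\mathcal Q$ be the set of states with $x_1,x_2,x_3\in\{0,1\}$, $x_3=x_4=\cdots=x_\ell$, and $x_i=0$ for $i>\ell$.
\end{itemize}
Identify $\mathcal Q$ with $\{0,1\}^k$ through the first $k$ variables, and write $0,e_1,\ldots,e_k$ for the states corresponding to the origin and the unit vectors.

In both cases, the restrictions of elements of $W$ to $\mathcal Q$ are exactly the multilinear polynomials of degree less than $k$. In the first case this follows from minimality. In the second case, a generator meets the cycle in at most one edge, and the edges $\{1,2\}$, $\{2,3\}$, $\{\ell,1\}$ supply the three quadratic monomials.

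Let $\delta_x\in W^*$ denote evaluation at $x$. Up to scale, the only linear relation among the $\delta_x$ with $x\in\mathcal Q$ is therefore
\begin{equation}\label{eq:parity}
\sum_{x\in\mathcal Q}(-1)^{x_1+\cdots+x_k}\,\delta_x=0.
\end{equation}
Each constraint defining $\mathcal Q$ involves one variable or one edge. Hence the number $\chi(x)$ of violated constraints defines an element of $W$ that vanishes on $\mathcal Q$ and is positive elsewhere.

\noindent\textbf{Step 3: Choose an energy function.}

The function on $\mathcal Q$ with values $1,1,-2$ at $e_1,e_2,e_3$, and $0$ elsewhere, is compatible with \eqref{eq:parity}. Extend it to an element of $W$ and add a large multiple of $\chi$. Then perturb the result slightly within the hyperplane $\{w\in W:w(e_1)=w(e_2)\}$, avoiding each set $\{w(x)=w(y)\}$ that does not contain this hyperplane. After adding a constant, we obtain $\omega\in W$ with the following properties.
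\begin{itemize}
\item[(E1)] The unique minimizer of $\omega$ is $e_3$, and $\omega(e_3)=0$.
\item[(E2)] $\omega(x)<\omega(e_1)=\omega(e_2)<\omega(y)$ for all $x\in\mathcal Q\setminus\{e_1,e_2\}$ and $y\notin\mathcal Q$.
\item[(E3)] If $x\ne y$ and $\omega(x)=\omega(y)$, then $\delta_x-\delta_y=t(\delta_{e_1}-\delta_{e_2})$ for some $t\ne0$.
\end{itemize}
In (E3), $t\ne0$ because $W$ separates states.

\noindent\textbf{Step 4: Construct statistics adapted to the energy.}

Call a state $x\notin\mathcal Q$ \emph{new} if $\delta_x$ is not in the span of $\{\delta_y:\omega(y)<\omega(x)\}$. We claim that a new state shares its energy with no other state.

Suppose that $x\notin\mathcal Q$, $y\ne x$ and $\omega(x)=\omega(y)$. Assume that $t>0$ in (E3); if $t<0$, use variable $2$ and $e_2$ in place of variable $1$ and $e_1$. For a generator $C$ containing variable $1$, apply (E3) to the indicator of the marginal cell $(e_1)_C$. The right side equals $t>0$, so $x_C=(e_1)_C$. Let $x^\circ$ be obtained from $x$ by setting the first variable to $0$. Then
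\[
\delta_x-\delta_{x^\circ}=\delta_{e_1}-\delta_0.
\]
Indeed, on functions of $x_C$ the two sides agree if $1\in C$, and both vanish if $1\notin C$. By (E2), each of $x^\circ$, $e_1$ and $0$ has lower energy than $x$. Thus $x$ is not new, which proves the claim.

Let $\mathcal B$ consist of $\mathcal Q\setminus\{e_2\}$ and the new states. The functionals $\delta_b$, $b\in\mathcal B$, are linearly independent, by the uniqueness of \eqref{eq:parity}, (E2) and the claim. By induction on the energy, each $\delta_x$ is a combination of those $\delta_b$ with $\omega(b)\le\omega(x)$. If $x\notin\mathcal B\cup\{e_2\}$, then $x$ is not new, and only states with $\omega(b)<\omega(x)$ are needed. For $x=e_2$, the expansion is given by \eqref{eq:parity}.

Let $(F_b)_{b\in\mathcal B}$ be the basis of $W$ dual to $(\delta_b)_{b\in\mathcal B}$, so that $\delta_x=\sum_bF_b(x)\delta_b$. We have shown that
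\begin{equation}\label{eq:adapted}
x\ne b\ \text{ and }\ F_b(x)\ne0\quad\Longrightarrow\quad\omega(x)>\omega(b),
\end{equation}
with the single exception $F_{e_1}(e_2)=-1$. Since $\sum_bF_b=1$, we may take $F=(F_b)_{b\ne e_3}$ as the vector of statistics.

\noindent\textbf{Step 5: Pass to the limit.}

Define $\theta_\epsilon$ by $p_{\theta_\epsilon}(x)\propto\epsilon^{\omega(x)}$. For $b\in\mathcal B\setminus\{e_3\}$,
\[
\epsilon^{-\omega(b)}\,\partial_b\psi(\theta_\epsilon+\xi)
=\frac{\sum_xF_b(x)\,\epsilon^{\omega(x)-\omega(b)}e^{\xi^\top F(x)}}{\sum_x\epsilon^{\omega(x)}e^{\xi^\top F(x)}}.
\]
The denominator tends to $1$, by (E1) and $F(e_3)=0$. By \eqref{eq:adapted}, the numerator tends to $e^{\xi_b}$ if $b\ne e_1$, and to $e^{\xi_{e_1}}-e^{\xi^\top F(e_2)}$ if $b=e_1$. Both are finite sums of exponentials with convergent coefficients, so all derivatives converge on compact sets.

Let $\xi_\II=\xi_{e_1}$, and let $\xi_\I$ collect the other coordinates. At $\xi_\I=0$, the limit for $b=e_1$ is $2\sinh\xi_\II$. Halving this component gives a degeneration of rank one. Apply Lemma~\ref{lem:scalar} with $\mu<\lambda$, and then Proposition~\ref{prop:transfer}. Assertion (b) follows from the contraction mapping theorem.
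\end{proof}

The failure in (b) does not require misspecification. The open set $\mathcal T$ contains a distribution of the model. The empirical distribution of an i.i.d.\ sample from it lies in $\mathcal T$ for all sufficiently large sample sizes, almost surely.

\subsection{Global convergence on saturated models}

On saturated models, the local theorems of~\cite{ZYS} can be made global. As in the analysis of matrix scaling~\cite{FranklinLorenz1989}, we measure the error in Hilbert's projective metric,
\[
\Delta(\theta)=\max_x\log\frac{\hat p(x)}{p_\theta(x)}-\min_x\log\frac{\hat p(x)}{p_\theta(x)}.
\]

\begin{theorem}\label{thm:global}
Let $-1/3<\alpha<(2\sqrt3-1)/3$. There are $\delta\in(0,1)$ and $K>0$, depending only on $\alpha$, such that the following holds for every saturated model and every target. All points are regular, and the errors $\Delta_k=\Delta(\theta_k)$ of every orbit satisfy
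\begin{align}
\Delta_{k+1}&\le\Delta_k-\delta\min\{\Delta_k,1\},\label{eq:far}\\
\Delta_{k+1}&\le\tfrac12|3\alpha-1|\,\Delta_k^2+K\Delta_k^3\qquad\text{if }\Delta_k\le1.\label{eq:near}
\end{align}
In particular, for $0<\tau<1/e$, we have $\Delta_k\le\tau$ after $O(1+\Delta_0+\log\log(1/\tau))$ iterations.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Solve the Newton equation.}

In a saturated model, $\Pi w=w-\E[w]$. Put $\ell=\log(\hat p/p_{\theta_k})$. Then $\rho=1-a+ae^{\ell}>0$, so $\mathbf M$ is positive definite. By \eqref{eq:function}, $\zeta=1/(\nu\rho)$ with $\nu=\E[1/\rho]$. Jensen's inequality and $\E[\rho]=1$ give $\nu\ge1$, and $\rho>1-a$ gives $\nu\le1/(1-a)$. Up to an additive constant, the next log-ratio is $H(\ell)$, where
\[
H(t)=t+\frac{1}{2a\nu^2(1-a+ae^t)^2},\qquad
H'(t)=1-\frac{q(t)}{\nu^2},\qquad q(t)=\frac{e^t}{(1-a+ae^t)^3}.
\]
The interval $J=[\min\ell,\max\ell]$ has length $\Delta_k$. It contains $0$ because $\E[e^\ell]=1$. Moreover,
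\begin{equation}\label{eq:integral}
\Delta_{k+1}\le\int_J|H'(t)|\,dt.
\end{equation}

\noindent\textbf{Step 2: Prove the global estimate.}

The maximum of $q$ is attained at $e^t=(1-a)/(2a)$ and equals $4/(27a(1-a)^2)$. Our assumption reads $(2-\sqrt3)/3<a<2/3$, and in this range
\[
27a(1-a)^2-2=(3a-2)(9a^2-12a+1)>0.
\]
Thus $0<q\le\max q<2$, and $|H'|\le1$ everywhere. On $[-1,1]$ we have $|H'|\le1-\delta$, where
\[
\delta=\min\Bigl\{(1-a)^2\min_{[-1,1]}q,\ 2-\max_{\R}q\Bigr\}.
\]
Since $J\cap[-1,1]$ has length at least $\min\{\Delta_k,1\}$, inequality \eqref{eq:integral} gives \eqref{eq:far}.

\noindent\textbf{Step 3: Prove the local estimate.}

Let $\Delta_k\le1$. Then $|\ell|\le\Delta_k$, so $\nu-1=\E[(1-\rho)^2/\rho]=O(\Delta_k^2)$. Also $q(t)=1+(1-3a)t+O(t^2)$ on $[-1,1]$. The implied constants depend only on $a$. Hence $|H'|\le|1-3a|\Delta_k+K\Delta_k^2$ on $J$, and \eqref{eq:integral} gives \eqref{eq:near}.

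By \eqref{eq:far}, the error falls below any fixed positive constant in $O(1+\Delta_0)$ steps. The iteration bound then follows from \eqref{eq:near}.
\end{proof}

For comparison, take $\alpha=1$, one binary variable, and the uniform target. The iteration is $\theta\mapsto\theta-\sinh\theta$, which at least doubles $|\theta|$ whenever $|\theta|\ge3$.

\section{Application to Boltzmann Machines}

We now turn to the model of the first experiment in~\cite{ZYS}. A Boltzmann machine is saturated for $n\le2$ and non-decomposable for $n\ge3$. The next theorem shows how the number of spurious attractors and their error can grow with $n$.

\begin{theorem}\label{thm:bm}
Let $-1\le\alpha<1$, and consider the iteration \eqref{eq:iteration} on the Boltzmann machine with $n$ units and $d=n(n+1)/2$ parameters.
\begin{itemize}
\item[(a)] For $n\ge9$, there is a nonempty open set of targets each of which has at least $2^{(n^2-3n^{3/2})/2}$ attractors. No target has more than $(6d+4)^{3d}$ attractors.
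\item[(b)] There is $\kappa>0$, depending only on $\alpha$, with the following property. For every $n\ge8$ divisible by four, some target $\hat p$ in the model has a spurious attractor $\theta^\dagger$ with $D_{\mathrm{KL}}(\hat p\|p_{\theta^\dagger})=\kappa n$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Construct a degeneration of high rank.}

Code the units as spins $\sigma_i=\pm1$. Divide them into \emph{hubs} and \emph{followers}, and assign a hub $\pi(i)$ to each follower $i$. Let $y_i=(\sigma_i-\sigma_{\pi(i)})/2$. Thus $y_i=-\sigma_{\pi(i)}$ if follower $i$ disagrees with its hub, and $y_i=0$ otherwise. We use the statistics
\[
\underbrace{\sigma_h,\quad \sigma_h\sigma_{h'}}_{\text{level }0},\qquad
\underbrace{y_i,\quad y_i\sigma_h}_{\text{level }1},\qquad
\underbrace{y_iy_j}_{\text{level }2},
\]
where $h,h'$ range over hubs and $i,j$ over followers, with $h<h'$ and $i<j$ in the pairs. There are $d$ statistics, and together with $1$ they span $W$.

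Define $\theta_\epsilon$ by $p_{\theta_\epsilon}\propto\epsilon^{\omega}$, where $\omega=-\sum_iy_i\sigma_{\pi(i)}$ is the number of disagreeing followers. Let $\mathbf A_\epsilon$ divide each component of level $l$ by $\epsilon^l$. A statistic of level $l$ vanishes unless the $l$ followers in it disagree with their hubs. In the limit, only the states in which exactly these followers disagree contribute.

Write $\E_0$ for expectation in the Boltzmann machine on the hubs whose parameters are the level-0 coordinates of $\xi$. Put
\[
\ell_i=-\sigma_{\pi(i)}\Bigl(\xi_i+\sum_h\xi_{ih}\sigma_h\Bigr),\qquad s_{ij}=\sigma_{\pi(i)}\sigma_{\pi(j)}.
\]
The components of $N_\epsilon$ converge, with all derivatives on compact sets, to
\begin{align*}
\text{level }0:&\quad \E_0[\sigma_h],\quad \E_0[\sigma_h\sigma_{h'}],\\
\text{level }1:&\quad \partial_{\xi_i}\E_0[e^{\ell_i}],\quad \partial_{\xi_{ih}}\E_0[e^{\ell_i}],\\
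\text{level }2:&\quad \E_0\bigl[s_{ij}\exp(\ell_i+\ell_j+\xi_{ij}s_{ij})\bigr].
\end{align*}
Let $\xi_\II$ consist of the level-2 coordinates $\xi_{ij}$ with $\pi(i)\ne\pi(j)$, and let $\xi_\I$ collect the rest. Then $N_\I$ does not depend on $\xi_\II$.

At $\xi_\I=0$, the hubs are independent and uniform. Hence $DN_\I(0)$ is block triangular with identity diagonal blocks. For $\pi(i)\ne\pi(j)$, the sign $s_{ij}$ is uniform, so the corresponding component equals $\sinh\xi_{ij}$. We obtain a degeneration whose rank $m$ is the number of pairs of followers with different hubs.

\noindent\textbf{Step 2: Count the attractors.}

Take $\gamma$ and $z^\dagger$ from Lemma~\ref{lem:scalar}. Apply Proposition~\ref{prop:transfer} with all $\gamma_j=\gamma$ to each of the $2^m$ choices $z_j\in\{\arsinh\gamma,z^\dagger\}$, using disjoint balls and a common $\epsilon$. This gives $2^m$ attractors for every target in an open set.

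Use $\lceil\sqrt n\rceil$ hubs and distribute the followers evenly, so that each hub has at most $\sqrt n$ followers. For $n\ge9$,
\[
m\ge\tfrac12(n-\sqrt n-1)(n-2\sqrt n-1)\ge\tfrac12(n^2-3n^{3/2}).
\]

For the upper bound, use the usual $\{0,1\}$-valued statistics and the variables $t_i=e^{\theta_i}$. The partition function $Z$ is a polynomial of degree $d$ in $t$. Each attractor gives an isolated real solution $(t,v,\beta)\in\R^{3d}$ of
\[
\mathbf Gv=\nabla f,\qquad \mathbf G(\beta+v)=a\,\nabla^3\psi(v,\beta,\cdot),\qquad 2\mathbf G\beta=a\,\nabla^3\psi(\beta,\beta,\cdot).
\]
After multiplication by $Z^3$, these are polynomial equations of degree at most $3d+2$. By Milnor's theorem~\cite{Milnor1964}, the common real zero set of polynomials of degree at most $D$ in $P$ variables has at most $D(2D-1)^{P-1}$ connected components. This proves (a).

\noindent\textbf{Step 3: Restrict the iteration by symmetry.}

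Suppose that a group of coordinate sign changes leaves $f$ invariant, and let $E$ be its fixed subspace. At $\theta\in E$, the vector $v$ and the bilinear map $\Gamma$ are invariant. Thus $v\in E$ and $\Gamma(E,E)\subset E$. Testing their defining equations against vectors of $E$ shows that they restrict to the corresponding objects for $f|_E$.

Consequently, $\mathbf I-\Gamma(v,\cdot)$ restricts on $E$ to the corresponding matrix for $f|_E$. At regular points of $E$, the map $\Phi$ agrees with the iteration for $f|_E$. If $f|_E$ is a sum of functions of disjoint groups of coordinates, that iteration acts on each group separately.

\noindent\textbf{Step 4: Construct an attractor with linear error.}

Let $n=4k$. Divide the units into $k$ blocks, each consisting of two hubs with one follower each. Flipping all spins of a block acts on our statistics by sign changes. The subspace $E$ fixed by all block flips consists of products of four-spin models without biases.

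First take $k=2$. In Proposition~\ref{prop:transfer}, use $(\gamma_j,z_j)=(\gamma,z^\dagger)$ for the two pairs of followers lying within a block, and $(\gamma_j,z_j)=(0,0)$ for the other four pairs. Fix an admissible ball and $\epsilon$. The points $\theta_\epsilon+\xi^\star$ and $\theta_\epsilon+\bar\xi$ lie in $E$, and each has equal components in the two blocks. Write the first as $(\vartheta^\star,\vartheta^\star)$, and take its distribution as the target.

By Step 3, the orbit of $\theta_\epsilon+\bar\xi$ stays in $E$ and keeps equal components. Its limit is a spurious attractor $(\vartheta^\dagger,\vartheta^\dagger)$ of the eight-unit machine. Step 3 also shows that $\vartheta^\dagger\ne\vartheta^\star$ is an attractor of the four-spin model without biases.

For general $k\ge2$, let the target have parameter $(\vartheta^\star,\ldots,\vartheta^\star)\in E$, and put $\theta^\dagger=(\vartheta^\dagger,\ldots,\vartheta^\dagger)$. For $j<l$, let $E_{jl}$ be the subspace fixed by the flips of all blocks other than $j$ and $l$. These subspaces contain $\theta^\dagger$. They span $\R^d$, because each statistic involves at most two blocks. On $E_{jl}$, the objective is the sum of the eight-unit objective and $k-2$ copies of the four-spin objective.

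By Step 3, the matrix $\mathbf I-\Gamma(v,\cdot)$ at $\theta^\dagger$ maps each $E_{jl}$ onto itself, so $\theta^\dagger$ is regular. By the same step, $\theta^\dagger$ is fixed, and $D\Phi(\theta^\dagger)$ preserves each $E_{jl}$ with spectral radius less than one. Hence $\theta^\dagger$ is an attractor. Finally, additivity of the divergence over independent blocks gives
\[
D_{\mathrm{KL}}(\hat p\|p_{\theta^\dagger})=\frac n4\,D_{\mathrm{KL}}(p_{\vartheta^\star}\|p_{\vartheta^\dagger}),
\]
where the last divergence is positive and does not depend on $n$.
\end{proof}

For the sixteen-unit machine used in~\cite{ZYS}, three hubs with $5$, $4$ and $4$ followers give $m=56$. Some targets on that machine therefore have at least $2^{56}-1$ spurious attractors.

\section{Discussion}

In this section, we examine which simple changes to the algorithm affect the spurious attractors.

At a spurious fixed point, the retraction cancels a nonzero Newton direction, that is, $\Gamma(\beta,\beta)=2\beta$. Take the $\mathbf G$-inner product of $\beta+v=\Gamma(v,\beta)$ with $\beta$. By the symmetry of $\nabla^3\psi$, the right side becomes $2v^\top\mathbf G\beta$, and hence
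\[
\nabla f^\top\beta=\beta^\top\mathbf G\beta>0.
\]
The Newton direction is thus an ascent direction. A test of this sign detects every spurious fixed point, whereas a stopping rule based on the length of the step accepts all of them.

Constant damping does not remove the attractors. Replace $\beta$ by $s\beta$ in the retraction, with $0<s\le1$. The scalar map becomes
\[
z\mapsto z-sv\,\frac{1-(1-s/2)aL}{(1-aL)^2}.
\]
For any $S=\sinh z\ne0$, we can choose $\gamma$ so that $L=L_0:=2/(a(2-s))$. Then $z$ is a regular fixed point, and by \eqref{eq:Lprime} the derivative of the map there is
\[
1+\frac{(2-s)^2}{s}\bigl(1-L_0+L_0S^{-2}\bigr).
\]
This tends to $+\infty$ as $S\to0$, and to a limit at most $s-1\le0$ as $S\to\infty$. It therefore takes every value in $(0,1)$. In Proposition~\ref{prop:residual}(iii) and (iv), the zero block becomes $(1-s)\mathbf I$, and the rest of the construction is unchanged. Thus Theorem~\ref{thm:main}(b) holds for the damped iteration with every $\lambda\in(1-s,1)$.

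A sufficiently small ridge penalty does not remove the attractors either. It perturbs $\Phi$ and $\nabla f$ only slightly in $C^1$ on the contracting ball.

Our constructions use targets with some small cell probabilities and initial points near the attractor. We do not estimate the size of the basins, and we do not show that they contain the initial point $\theta=0$. The results do not cover line searches or exact geodesic updates. Theorem~\ref{thm:main}(a) excludes wrong limits on decomposable models, but it does not assert that orbits converge.

\section{Conclusion}

We have determined the hierarchical log-linear models on which the full-step dual Riemannian Newton method, in natural coordinates and with $-1\le\alpha<1$, can converge to a point other than the MLE of a positive target. They are exactly the non-decomposable models, where the local convergence theorems of~\cite{ZYS} cannot be extended even to almost every initial point. On Boltzmann machines, the number of spurious attractors can be exponential in the number of parameters. On saturated models with $-1/3<\alpha<(2\sqrt3-1)/3$, the same connection terms make the iteration globally convergent without a line search.

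\end{document}
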